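# The exact regularity threshold for Karhunen–Loève expansions and component-wise autoregressive prediction in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Component-wise predictors for autoregressive processes in a Banach space $B$ are built from principal components computed in a Hilbert space containing $B$. This work determines how much regularity is needed for some such embedding to give convergence in the norm of $B$. For random functions on $[0,1]$ with modulus of continuity $\omega$, uniformly convergent Karhunen–Loève expansions and consistent component-wise predictors always exist if and only if $\liminf_{h\to0}\omega(h)/\sqrt h=0$. The main step is the construction of a bounded, nondegenerate, $1/2$-Hölder process whose expansion diverges for every continuous inner product, even in probability and along every subsequence. In an abstract separable Banach space, $N$-dimensional approximation at rate $o(N^{-1/2})$ is sufficient for a convergent expansion, and $O(N^{-1/2})$ is not. The construction also settles the endpoint regularity in Grothendieck's kernel formulation of the approximation problem.

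## 1. Introduction

Principal components are the usual tool for dimension reduction in Functional Data Analysis, and Bosq's theory of functional autoregression [2] rests on them. Their behaviour in a Hilbert space is well understood. The Karhunen–Loève expansion of a square-integrable random element always converges, and consistent prediction needs no spectral gap conditions [10]. Minimax rates for autoregressive prediction have recently been obtained by Mas and Roche [16].

Control of the error at every point of a curve requires a Banach norm. Pumo [18] and Bosq [2] treated $C[0,1]$ through its inclusion in $L^2[0,1]$. Labbas and Mourid [13] embedded a general separable Banach space $B$ in a Hilbert space $\widetilde H$ by Kuelbs' lemma [12], and proved consistency in the weaker norm of $\widetilde H$. Ruiz-Medina and Álvarez-Liébana [19] sought consistency in the norm of $B$. Their Assumption A3 postulates that the eigenvector expansion computed in $\widetilde H$ converges in $B$ on the range of the autocorrelation operator. Since the embedding is a free choice, a basic question remains. Can it always be chosen so that the method works in the norm of $B$? If not, what regularity of the data is required?

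For Gaussian laws, every such expansion converges by the Itô–Nisio theorem [11]; see also [1, 14]. For other laws, Steinwart [20] obtained convergence in Hilbert norms stronger than that of $L^2$. Paths with Hölder exponent above $1/2$ lie in a Sobolev space of continuous functions, so Hilbert space arguments apply to them. In the negative direction, Fonf, Johnson, Pisier and Preiss [7] proved that a space of nontrivial type without the approximation property carries a law for which no sequence of finite-rank operators tends to the identity almost surely. Embedding such a space in $C[0,1]$ yields divergent expansions, but for a degenerate law and with no information on regularity.

This paper finds the exact threshold. Theorem 1 gives a sufficient condition in every separable Banach space. Theorem 2 gives counterexamples at the critical regularity, simultaneously for all embeddings and all truncations. Their paths are bounded and smoother than Brownian paths. Theorem 3 is the resulting necessary and sufficient condition in $C[0,1]$.

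Grothendieck [9] showed that the approximation problem is equivalent to asking whether a continuous kernel with square zero must have trace zero. After Enflo's counterexample [6], Davie [4, 5] obtained such kernels with nonzero trace and any Hölder exponent below $1/2$. Exponents above $1/2$ are classically impossible. Corollary 1 reaches the exponent $1/2$ and identifies the admissible moduli. We know of no earlier treatment of this endpoint.

The upper bounds below are elementary, and the main work is the counterexample. Its telescoping traces come from Enflo, its flat matrices from Davie, and its linking of consecutive levels follows Szankowski [21]. Quadratic phases replace Davie's random signs. They remove a logarithmic loss, and they keep their form on affine subspaces of the dyadic group. The latter property lets us pass from divergence in mean to divergence in probability with no loss of regularity.

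Section 2 fixes the notation. The assumptions and lemmas are stated in Section 3, and the lemmas are proved in Section 4. Section 5 contains the main results. Other norms and compact autocorrelation operators are treated in Section 6, and Section 7 concludes.

## 2. Preliminaries

Let $B$ be a real separable Banach space, and write $\|Z\|_{\mathcal L^2_B}=(\mathrm E\|Z\|_B^2)^{1/2}$. Let $X$ be centered with $\|X\|_{\mathcal L^2_B}<\infty$, and let $B_X$ be the closed linear span of the support of its law. We call $X$ *nondegenerate* if $B_X=B$, that is, if its covariance operator is injective on $B^\star$. For $f\in B^\star$ and $y\in B$, the operator $f\otimes y$ maps $x$ to $f(x)y$. The letter $c$ denotes absolute constants.

A *Kuelbs inner product* is any continuous inner product on $B$, and $\widetilde H$ is the corresponding completion. Let $C_1\ge C_2\ge\cdots$ be the positive eigenvalues of $C(x)=\mathrm E\{\langle x,X\rangle X\}$ on $\widetilde H$. The associated orthonormal eigenvectors $\phi_j$ belong to $B_X$. With $f_j=C_j^{-1/2}\langle\cdot,\phi_j\rangle$ and $h_j=C_j^{1/2}\phi_j$, we have
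$$
\mathrm E\{f_i(X)f_j(X)\}=\delta_{ij},\qquad h_j=\mathrm E\{f_j(X)X\},\qquad \Pi_k=\sum_{j\le k}f_j\otimes h_j, \tag{1}
$$
where $\Pi_k$ is the $k$th principal projection. Thus $\Pi_kX$ is the $k$th partial sum of the Karhunen–Loève expansion.

An ARB(1) process is the stationary solution of
$$
X_n=\rho(X_{n-1})+\varepsilon_n,\qquad n\in\mathbb Z.
$$
Here $\rho\in\mathcal L(B)$, $\|\rho^{j_0}\|<1$ for some $j_0$, and the $\varepsilon_n$ are iid, centered and square integrable. Put
$$
C_n(x)=\frac1n\sum_{i=0}^{n-1}\langle x,X_i\rangle X_i,\qquad D_n(x)=\frac1{n-1}\sum_{i=0}^{n-2}\langle x,X_i\rangle X_{i+1}.
$$
Let $C_{n,j}$, $\phi_{n,j}$ and $\widetilde\Pi_k$ be the eigenvalues, eigenvectors and principal projections of $C_n$. The component-wise estimator of [2, 19] is
$$
\widetilde\rho_k=\widetilde\Pi_kD_nC_n^{-1}\widetilde\Pi_k,\qquad C_{n,k}>0. \tag{2}
$$

An estimator $\widehat\rho_n\in\mathcal L(B)$ computed from $X_0,\dots,X_{n-1}$ is *sample-spanned* if its range lies in the span of these observations. This class contains (2) and the ridge estimator $D_n(C_n+\alpha I)^{-1}$, even when the inner product and the tuning parameters depend on the data. With $\mu$ the law of $X_0$, the prediction risk is
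$$
\mathcal R(\widehat\rho_n)=\int\|\widehat\rho_n(x)-\rho(x)\|_B^2\,\mu(dx).
$$

Regularity in an abstract space is measured by the widths
$$
d_N(X)=\inf\|X-Z\|_{\mathcal L^2_B},
$$
where $Z$ ranges over the random elements with values in some nonrandom subspace of dimension at most $N$.

Finally, let $V\subset L^2(\Omega)$ have a finite orthonormal basis $(\chi_j)$. Set $\mathrm E_VZ=\sum_j\chi_j\mathrm E(\chi_jZ)$ and $\sigma(Z)^2=\sup_{\|f\|\le1}\mathrm Ef(Z)^2$. The Cauchy–Schwarz and Bessel inequalities give $f(\mathrm E_VZ)^2\le(\sum_j\chi_j^2)\,\mathrm Ef(Z)^2$. Therefore
$$
\|\mathrm E_VZ\|_{\mathcal L^2_B}\le\sqrt{\dim V}\,\sigma(Z). \tag{3}
$$
By (1), $\Pi_kX=\mathrm E_VX$ for $V=\operatorname{span}\{f_j(X):j\le k\}$.

## 3. Assumptions and preliminary results

Write $\mathcal C=C[0,1]$, and let $\|\cdot\|_r$ be the norm of $L^r[0,1]$.

**Assumption A1.** The function $\omega:(0,1]\to(0,\infty)$ is nondecreasing, and $\omega(h)=O(h^\beta)$ for some $\beta>0$.

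For $x\in\mathcal C$, put
$$
\|x\|_\omega=\|x\|_\infty+\sup_{s\ne t}\frac{|x(s)-x(t)|}{\omega(|s-t|)}.
$$
When $\omega(h)=\sqrt h$, this norm is written $\|x\|_{(1/2)}$.

**Assumption A2.** The process takes values in $\mathcal C$, and $\|X_0\|_\omega\le L$ almost surely for some constant $L$, which need not be known.

**Remark 1.** No condition is placed on the spectrum of $C$. The operator $\rho$ need not be compact or extend to $\widetilde H$. We do not use Assumption A5 of [19], which requires $\sum_j\|\phi_j\|_H^2<\infty$ for a norm dominating that of $\widetilde H$. Since $\|\phi_j\|_{\widetilde H}=1$, that assumption, as stated, allows only finitely many eigenvectors.

The first lemma shows which expansions arise from Kuelbs inner products.

**Lemma 1.** *Suppose that $f_1,f_2,\ldots\in B^\star$ separate the points of $B_X$ and that the $f_j(X)$ are orthonormal. Then the operators $\Pi_k$ defined by (1) are the principal projections of $X$ for some Kuelbs inner product.*

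The second is an analogue, for rotations, of Garsia's rearrangement argument [8]. Below, $|\cdot|$ is the Euclidean norm.

**Lemma 2.** *Let $\|\cdot\|$ be a norm on $\mathbb R^d$ and $\gamma$ a standard Gaussian vector. Let $P_m$ be the orthogonal projection on the first $m$ vectors of a uniformly random orthonormal basis. Then, for all $a\in\mathbb R^d$,*
$$
\mathrm E\max_{m\le d}\|P_ma\|^2\le c\left(\|a\|^2+\frac{|a|^2}{d}\,\mathrm E\|\gamma\|^2\right).
$$

Binary expansion maps the group $\mathbb D=\mathbb F_2^{\mathbb N}$ onto $[0,1]$ and carries Haar measure to Lebesgue measure. We use the same letter for a digit sequence and its value. Let $\mathcal P$ be the set of polynomials over $\mathbb F_2$, of degree at most two, in finitely many digits.

**Lemma 3.** *There exist a closed subspace $Y\subset\mathcal C$ and a continuous map $t\mapsto K_t$ from $\mathbb D$ to $Y$ with the following properties.*

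*(a) The operator $Ux=\int x(t)K_t\,dt$ vanishes on $Y$.*

*(b) $\int K_t(t)\,dt=1$.*

*(c) For every finite family of points $t^v\in\mathbb D$ and real numbers $\alpha_v$,*
$$
\Big\|\sum_v\alpha_vK_{t^v}\Big\|_{(1/2)}\le c\,\sup_{p\in\mathcal P}\Big|\sum_v\alpha_v(-1)^{p(t^v)}\Big|.
$$

In particular, $U$ maps $\mathcal C$ into $Y$, and $\|Ux\|_{(1/2)}\le c\|x\|_\infty$. For $T\in\mathcal L(\mathcal C)$, define $\tau(T)=\int(TK_t)(t)\,dt$. Then
$$
\tau(I)=1,\qquad \tau(f\otimes y)=f(Uy). \tag{4}
$$
Hence $\tau(T)=0$ whenever $T$ has finite rank and range in $Y$.

**Lemma 4.** *There is a symmetric $Y$-valued random function $\zeta$, with $\|\zeta\|_{(1/2)}$ bounded, such that every $T\in\mathcal L(\mathcal C)$ with $\tau(T)\ge1/2$ satisfies*
$$
\Pr(\|T\zeta\|_\infty>1/24)\ge1/8,\qquad \inf_{y\in\mathcal C}\Pr(\|T\zeta+y\|_\infty>1/24)\ge1/16. \tag{5}
$$

The last lemma concerns ordinary principal components.

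**Lemma 5.** *Equip $\mathcal C$ with the inner product of $L^2[0,1]$.*

*(a) If $X$ is centered and $\mathrm E\|X\|_\omega^2\le L^2$, then $\|X-\Pi_kX\|_{\mathcal L^2_{\mathcal C}}\le3L\sqrt k\,\omega(1/k)$.*

*(b) Let $N_n$ be positive integers with $N_n\le\ln n$ for large $n$, and put*
$$
k_n=\#\{j\le N_n:\ C_{n,j}\ge n^{-1/4}\}. \tag{6}
$$
*Under Assumption A2, almost surely,*
$$
\mathcal R(\widetilde\rho_{k_n})=O\{N_n\,\omega(1/N_n)^2+N_n^2\,n^{-1/4}\}.
$$

## 4. Proofs of the lemmas

### 4.1. Proof of Lemma 1

Choose functionals $g_i$ of norm at most one whose common kernel is $B_X$. Choose $t_1>t_2>\cdots>0$ with $\sum_jt_j\|f_j\|^2<\infty$. Then
$$
\langle x,y\rangle=\sum_jt_jf_j(x)f_j(y)+\sum_i2^{-i}g_i(x)g_i(y)
$$
is a continuous inner product. Since $f_i(h_j)=\delta_{ij}$ and $g_i(h_j)=0$, the vectors $\phi_j=t_j^{-1/2}h_j$ are orthonormal and $\langle x,\phi_j\rangle=t_j^{1/2}f_j(x)$. Finally,
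$$
C(x)=\sum_jt_jf_j(x)h_j=\sum_jt_j\langle x,\phi_j\rangle\phi_j.\qquad\square
$$

### 4.2. Proof of Lemma 2

We may assume $d\ge2$ and $a\ne0$. Write $P_ma=\alpha a+b$, where $0\le\alpha\le1$, $b\perp a$ and $|b|\le|a|$. The law of $b$ is invariant under the orthogonal group of $a^\perp$. If $\gamma'$ is the projection of $\gamma$ on $a^\perp$, it follows that
$$
\mathrm E\|b\|^2\le\frac{|a|^2}{d-1}\,\mathrm E\|\gamma'\|^2\le\frac{|a|^2}{d-1}\,\mathrm E\|\gamma\|^2,
$$
the last step being Jensen's inequality. This proves the bound for each fixed $m$.

The increments of $(P_ma)$ are exchangeable, so $P_ma/m$ is a reverse martingale. With $m_0=\lceil d/2\rceil$, Doob's inequality gives
$$
\mathrm E\max_{m\ge m_0}\|P_ma\|^2\le16\,\mathrm E\|P_{m_0}a\|^2.
$$
For $m<m_0$, write $P_ma=a-(I-P_m)a$ and apply the same argument to the reversed basis. $\square$

### 4.3. Proof of Lemma 3

*Step 1: a biorthogonal system.* For $l\ge0$, let $\Lambda_l=\mathbb F_2^{2l+3}$. For $\lambda\in\Lambda_l$, let $I_\lambda$ be the dyadic interval with initial digits $\lambda$, so that $|I_\lambda|=4^{-l}/8$. Let $\lambda_l(t)$ denote the first $2l+3$ digits of $t$, and put
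$$
r_l(t)=(-1)^{t_{2l+4}+t_{2l+5}}.
$$
On the four quarters of $I_\lambda$, the function $r_l$ equals $1,-1,-1,1$.

Let $\psi_\lambda\in\mathcal C$ vanish outside $I_\lambda$, be affine on each quarter, and take the values $0,2,-4,2,0$ at the five division points. Its means on the quarters are $1,-1,-1,1$. Define
$$
F_\lambda(x)=|I_\lambda|^{-1}\int_{I_\lambda}x(t)r_l(t)\,dt.
$$
Then $F_\lambda(\psi_\kappa)=\delta_{\lambda\kappa}$ for all $\lambda,\kappa\in\bigcup_l\Lambda_l$. This is clear when the levels agree. If $\lambda$ has the higher level, then $\psi_\kappa$ is affine on $I_\lambda$, and $F_\lambda$ annihilates affine functions. If $\kappa$ has the higher level, then $r_l\mathbf 1_{I_\lambda}$ is constant on $I_\kappa$, and $\int\psi_\kappa=0$.

We will also use
$$
\Big\|\sum_\kappa\beta_\kappa\psi_\kappa\Big\|_{(1/2)}\le c\,\sup_l\,\max_{\kappa\in\Lambda_l}2^l|\beta_\kappa|. \tag{7}
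$$
Indeed, if the supremum is one, the sum over $\Lambda_l$ is bounded by $4\cdot2^{-l}$ and has Lipschitz constant at most $c2^l$. Moreover, $\sum_l\min(2^{-l},2^lh)\le c\sqrt h$.

*Step 2: a telescoping identity.* Let $H_l$ be the Euclidean space of real functions on $\mathbb F_2^{2l}$, with counting measure. Let $H$ be the algebraic orthogonal sum of the $H_l$, with coordinate projections $Q_l$. For $b\in\mathbb F_2^2$, define an isometry $J_b:H_l\to H_{l+1}$ by $(J_bw)(z,b')=w(z)\mathbf 1_{b'=b}$. The four ranges form an orthogonal decomposition of $H_{l+1}$.

Write $\lambda\in\Lambda_l$ as $(b,e,i)\in\mathbb F_2^2\times\mathbb F_2\times\mathbb F_2^{2l}$. Assign distinct labels $a\in\{1,\dots,16\}$ to the sixteen triples $(l\bmod2,b,e)$. Let $q_a(z)=\sum_jz_jz_{j+a}$, where coordinates outside the index range are zero. With $a$ the label of $\lambda$, put
$$
w_\lambda(z)=2^{-l}(-1)^{q_a(z)+i\cdot z},\qquad w_\lambda^\pm=w_\lambda\pm(-1)^eJ_bw_\lambda .
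$$
For fixed $(l,b,e)$, the $w_\lambda$ form an orthonormal basis of $H_l$. Mixed terms cancel on summing over $e$, so for $v\in H$,
$$
\sum_{\lambda\in\Lambda_l}|I_\lambda|\,\langle w_\lambda^+,v\rangle\,w_\lambda^-=\frac{8Q_lv-2Q_{l+1}v}{8\cdot4^l}=4^{-l}Q_lv-4^{-l-1}Q_{l+1}v. \tag{8}
$$

*Step 3: the matrix entries.* Put $m_{\kappa\lambda}=\langle w_\kappa^+,w_\lambda^-\rangle$ for $\kappa\in\Lambda_{l'}$ and $\lambda\in\Lambda_l$. This entry vanishes if $|l-l'|>1$. It also vanishes if $\kappa$ and $\lambda$ have the same $(l,b,e)$, because $J_b$ is an isometry. In particular, $m_{\lambda\lambda}=0$.

Let $\mathcal Q$ be the convex hull of $\{(-1)^p:p\in\mathcal P\}$. It is symmetric, and stable under multiplication by $(-1)^g$ for affine $g$. The indicator of a set defined by finitely many affine equations is an average of such multipliers, so it also preserves $\mathcal Q$. We claim that, for every $\kappa$ and $l$,
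$$
t\longmapsto r_l(t)\,m_{\kappa,\lambda_l(t)}\quad\text{belongs to}\quad c\,2^{-l}\mathcal Q. \tag{9}
$$

It suffices to treat each of the eight values $(b,e)$ of the first three digits separately. Outside the vanishing cases above, the labels $a$ of $\lambda$ and $a'$ of $\kappa$ differ. Put $N=2\min(l,l')$ and
$$
\Gamma(u)=\sum_{z\in\mathbb F_2^N}(-1)^{q_a(z)+q_{a'}(z)+u\cdot z},\qquad u\in\mathbb F_2^N.
$$
Appending two fixed coordinates to $z$ changes $q_a(z)$ or $q_{a'}(z)$ by an affine function of $z$. Hence, as a function of $i$, the entry $m_{\kappa\lambda}$ is a sum of at most two terms of the form
$$
2^{-l-l'}(-1)^{g(i)}\,\Gamma(u(i)),
$$
with $g$ and $u$ affine.

The radical of the polar form of $q_a+q_{a'}$ consists of the solutions of
$$
z_{j+a}+z_{j-a}+z_{j+a'}+z_{j-a'}=0,\qquad1\le j\le N.
$$
A solution is determined by its first $\max(a,a')$ coordinates. The radical therefore has dimension $\nu\le16$. By Dickson's normal form [15, Ch. 15], a linear change of variables turns $q_a+q_{a'}$ into $z_1z_2+\dots+z_{N-\nu-1}z_{N-\nu}$ plus a linear function. Now
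$$
\sum_{z_1,z_2}(-1)^{z_1z_2+u_1z_1+u_2z_2}=2(-1)^{u_1u_2},
$$
and each of the last $\nu$ variables contributes twice the indicator of an affine equation. Thus $\Gamma$ equals $2^{(N+\nu)/2}$ times a quadratic phase times the indicator of an affine subspace. Since $2^{-l-l'}2^{(N+\nu)/2}\le2^{8-l}$, the claim (9) follows.

*Step 4: the kernel.* For $v\in H$, define the finite sum
$$
Av=\sum_\kappa\langle w_\kappa^+,v\rangle\psi_\kappa .
$$
Then $F_\kappa(Av)=\langle w_\kappa^+,v\rangle$. Let $Y$ be the closure of $A(H)$ in $\mathcal C$. Let $o$ be the function $1$ in the one-dimensional space $H_0$, and set
$$
K_t=r_0(t)\,Ao-\sum_{l\ge0}r_l(t)\,Aw^-_{\lambda_l(t)}.
$$
By (9), the $l$th term has sup norm at most $c2^{-l}$. So $t\mapsto K_t$ is continuous with values in $Y$. Again by (9), $K_t=\sum_\kappa\beta_\kappa(t)\psi_\kappa$, where $\beta_\kappa\in c2^{-l}\mathcal Q$ for $\kappa\in\Lambda_l$. Together with (7), this proves (c).

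Termwise integration gives
$$
Ux=\frac18\sum_{\lambda\in\Lambda_0}F_\lambda(x)\,Ao-\sum_{l\ge0}\sum_{\lambda\in\Lambda_l}|I_\lambda|\,F_\lambda(x)\,Aw_\lambda^-. \tag{10}
$$
Take $x=Av$. Since $\frac18\sum_{\lambda\in\Lambda_0}w_\lambda^+=o$, the first term equals $AQ_0v$. By (8), the double sum also equals $AQ_0v$. This proves (a). Finally,
$$
\int K_t(t)\,dt=\frac18\sum_{\lambda\in\Lambda_0}F_\lambda(Ao)-\sum_{l\ge0}\sum_{\lambda\in\Lambda_l}|I_\lambda|\,m_{\lambda\lambda}=1,
$$
which is (b). $\square$

### 4.4. Proof of Lemma 4

The series below imitates a $1$-stable series, a classical device for controlling means by probabilities; compare [7]. Its points are placed on random affine subspaces, so that Lemma 3(c) applies efficiently.

For each $m\ge0$, take uniform points $\theta^{m,0},\dots,\theta^{m,m}$ of $\mathbb D$ and uniform random signs $\eta_{m,v}$, $v\in\mathbb F_2^m$. All these variables are independent. Using addition in $\mathbb D$, put
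$$
t^{m,v}=\theta^{m,0}+\sum_{j=1}^mv_j\theta^{m,j},\qquad \xi=\sum_{m\ge0}2^{-3m/4}\sum_{v\in\mathbb F_2^m}\eta_{m,v}K_{t^{m,v}}.
$$
For fixed $m$, the $2^m$ points $t^{m,v}$ are uniform and pairwise independent.

For $p\in\mathcal P$, the function $v\mapsto p(t^{m,v})$ is a polynomial of degree at most two on $\mathbb F_2^m$. There are at most $2^{(m+1)^2}$ such functions. Lemma 3(c) and the maximal inequality for sub-Gaussian variables give
$$
\mathrm E\Big\|\sum_v\eta_{m,v}K_{t^{m,v}}\Big\|_{(1/2)}\le c\,(m+1)2^{m/2}.
$$
Hence the series for $\xi$ converges almost surely in the norm $\|\cdot\|_{(1/2)}$.

Suppose that $\tau(T)\ge1/2$, and put $g(t)=\|TK_t\|_\infty$ and $\delta=1/24$. Then $\int g\ge1/2$. Let $\pi_m$ be the measure of $\{g>\delta2^{3m/4}\}$. If $\pi_m<2^{-m}$ for all $m$, then
$$
\int g\le\delta+\delta\sum_{m\ge0}2^{3(m+1)/4}2^{-m}<12\delta=\frac12,
$$
a contradiction. Fix $m$ with $\pi_m\ge2^{-m}$.

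The number of $v$ with $g(t^{m,v})>\delta2^{3m/4}$ has mean at least one. By pairwise independence, its variance is at most its mean. By the second moment inequality, it is positive with probability at least $1/2$. Condition on points for which this happens, choose such a $v$, and condition also on all signs except $\eta_{m,v}$. The two possible values of $T\xi$ are more than $2\delta$ apart, so at least one has norm greater than $\delta$. Therefore
$$
\Pr(\|T\xi\|_\infty>\delta)\ge1/4.
$$

Choose $M$ with $\Pr(\|\xi\|_{(1/2)}>M)\le1/8$, and put $\zeta=\xi\,\mathbf 1\{\|\xi\|_{(1/2)}\le M\}$. This gives the first inequality in (5). The second follows by symmetry, since $\|T\zeta\|_\infty\le\max_\pm\|y\pm T\zeta\|_\infty$. $\square$

### 4.5. Proof of Lemma 5

Let $S$ be the operator that averages a function over each of $N$ equal subintervals. It is an orthogonal projection of rank $N$ in $L^2[0,1]$, and
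$$
\|(I-S)x\|_\infty\le\omega(1/N)\|x\|_\omega,\qquad \|x\|_\infty\le\sqrt N\|x\|_2+\|(I-S)x\|_\infty. \tag{11}
$$

(a) Take $N=k$, $W=X-\Pi_kX$ and $R=(I-S)X$. The optimality of principal components gives $\mathrm E\|W\|_2^2\le\mathrm E\|R\|_2^2\le L^2\omega(1/k)^2$. Also $(I-S)W=R-\mathrm E_VR$, with $\dim V\le k$. By (3) and (11),
$$
\|W\|_{\mathcal L^2_{\mathcal C}}\le(1+2\sqrt k)L\,\omega(1/k).
$$

(b) Since $\rho(X_0)=\mathrm E(X_1\mid X_0)$, we have $\|\rho(X_0)\|_\omega\le L$ and $\|\varepsilon_1\|_\omega\le2L$. We first show that, almost surely,
$$
\delta_n:=\|C_n-C\|_{\rm HS}+|\operatorname{tr}(C_n-C)|+\|D_n-\rho C_n\|_{\rm HS}=O\big(\sqrt{\ln n/n}\big), \tag{12}
$$
where the Hilbert–Schmidt norms refer to $L^2[0,1]$.

By Pinelis' inequality [17, Theorem 3.5], a centered Hilbert-valued martingale with increments bounded by $b_m$ exceeds $t$ in norm with probability at most $2\exp\{-t^2/(2\sum_mb_m^2)\}$. Resampling $\varepsilon_m$ changes $X_i$ by at most $4L\|\rho^{i-m}\|$ for $i\ge m$. So the Doob martingales of $C_n$ and $\operatorname{tr}C_n$ along the innovations have increments bounded by
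$$
b_m=\frac{8L^2}{n}\sum_{\max(m,0)\le i<n}\|\rho^{i-m}\|.
$$
As $\sum_j\|\rho^j\|<\infty$, we have $\sum_mb_m^2=O(1/n)$. Moreover, $D_n-\rho C_n$ differs by $O(1/n)$ from the average of the bounded martingale differences $\langle\cdot,X_i\rangle\varepsilon_{i+1}$, $0\le i\le n-2$. The Borel–Cantelli lemma gives (12).

Take $N=N_n$, and write $\widetilde\Pi=\widetilde\Pi_{k_n}$ and $e_n^2=L^2\omega(1/N)^2+Nn^{-1/4}$. By (6) and the optimality of empirical principal components,
$$
\frac1n\sum_{i<n}\|(I-\widetilde\Pi)X_i\|_2^2=\sum_{j>k_n}C_{n,j}\le e_n^2. \tag{13}
$$
The functionals $f_{n,j}=C_{n,j}^{-1/2}\langle\cdot,\phi_{n,j}\rangle$, $j\le k_n$, are orthonormal for the empirical measure. Their Gram matrix under $\mu$ has norm at most $1+n^{1/4}\delta_n$, which is eventually at most $2$. For functions $Z_0,\dots,Z_{n-1}$, put
$$
G[Z](x)=\sum_{j\le k_n}f_{n,j}(x)\,\frac1n\sum_{i<n}f_{n,j}(X_i)Z_i .
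$$
For large $n$, the Cauchy–Schwarz and Bessel inequalities give
$$
\int\|G[Z](x)\|_2^2\,d\mu\le\frac2n\sum_{i<n}\|Z_i\|_2^2,\qquad \int\|G[Z](x)\|_\infty^2\,d\mu\le2N\sup_s\frac1n\sum_{i<n}Z_i(s)^2. \tag{14}
$$

Let $X_i^+=\frac n{n-1}X_{i+1}$ for $i\le n-2$, and $X^+_{n-1}=0$. Then $\widetilde\Pi=G[X]$ and $\widetilde\rho_{k_n}=\widetilde\Pi G[X^+]$. Hence $\widetilde\rho_{k_n}-\rho=-W_1+W_2-\rho W_3$, where
$$
W_1=G[(I-\widetilde\Pi)X^+],\qquad W_2=G[X^+-\rho X],\qquad W_3=I-\widetilde\Pi.
$$
By (11), it is enough to prove, for each of these three operators $W$, that
$$
\int\|Wx\|_2^2\,d\mu=O(e_n^2),\qquad\int\|(I-S)Wx\|_\infty^2\,d\mu=O(Ne_n^2). \tag{15}
$$

For $W_1$, the first bound follows from (13) and (14). For fixed $s$, the numbers $\{(I-S)(I-\widetilde\Pi)X_i\}(s)$ are the least-squares residuals of $\{(I-S)X_i\}(s)$ on the scores $f_{n,j}(X_i)$. Their mean square is thus at most $e_n^2$, and (14) gives the second bound.

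For $W_2=(D_n-\rho C_n)C_n^{-1}\widetilde\Pi$, we have $\|W_2x\|_2\le Ln^{1/4}\delta_n=O(e_n)$ for $\mu$-almost every $x$. The second bound follows from (14), since $\|X_i^+-\rho X_i\|_\omega\le3L$.

For $W_3$, the first integral equals $\operatorname{tr}\{(I-\widetilde\Pi)C\}\le e_n^2+(1+\sqrt N)\delta_n=O(e_n^2)$. The second bound follows from (11), (14) and the identity $(I-S)W_3=(I-S)-G[(I-S)X]$. This proves (15). $\square$

## 5. Expansions and ARB(1) prediction: The exact threshold

**Theorem 1.** *Let $X$ be a centered square-integrable random element of a separable Banach space $B$. There is a Kuelbs inner product such that, for all $k\ge4$,*
$$
\|X-\Pi_kX\|_{\mathcal L^2_B}\le7\sqrt k\;d_{\lceil k/8\rceil}(X).
$$
*In particular, if $d_N(X)=o(N^{-1/2})$, the expansion converges in mean square in the norm of $B$.*

*Proof.* Fix $N$ and write $d=d_N(X)$. Choose $Z=\sum_{j\le N}\chi_jy_j$, with $\chi_j\in L^2(\Omega)$ and $y_j\in B$, such that $R=X-Z$ satisfies $\|R\|_{\mathcal L^2_B}\le2d$. Let $P$ be the orthogonal projection of $L^2(\Omega)$ on the closure of $\{f(X):f\in B^\star\}$. Choose $g_{N,j}\in B^\star$ with
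$$
\sum_{j\le N}\|y_j\|_B\,\|g_{N,j}(X)-P\chi_j\|_{L^2(\Omega)}\le d.
$$
If $d=0$, then $\dim B_X\le N$, and both choices are possible with $Z=X$.

Let $V\subset L^2(\Omega)$ have dimension at most $k$ and contain all the $g_{N,j}(X)$. Put $W=X-\mathrm E_VX$. The identity
$$
f(X)=\sum_jf(y_j)P\chi_j+Pf(R)
$$
shows that $f(X)$ is within $3d$ of $V$ when $\|f\|\le1$. Thus $\sigma(W)\le3d$. Next, $W-R=Z-\mathrm E_VX$ is fixed by $\mathrm E_{V'}$, where $V'=V+\operatorname{span}(\chi_j)$. By (3),
$$
\|W\|_{\mathcal L^2_B}\le2d+5d\sqrt{N+k}. \tag{16}
$$

Form a list of functionals in stages $m=0,1,\dots$. At stage $m$, append the $g_{2^m,j}$ and then the next member of a fixed sequence that separates the points of $B$. At most $2^{m+2}$ functionals are listed by the end of stage $m$. Apply the Gram–Schmidt procedure for the form $\mathrm E\{f(X)g(X)\}$. A discarded functional agrees on $B_X$ with a combination of earlier ones, so Lemma 1 applies. Given $k\ge4$, take $N=2^m$ with $k/8<N\le k/4$. Then (16) gives the stated bound. $\square$

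A random function with bounded $1/2$-Hölder norm has $d_N=O(N^{-1/2})$, by linear interpolation. The next theorem therefore shows that $o$ cannot be replaced by $O$ in Theorem 1.

**Theorem 2.** *There are two ARB(1) processes in $\mathcal C$, both with $\rho=I/2$ and with $\|X_0\|_{(1/2)}$ bounded, that have the following properties.*

*(a) For the first, $X_0$ is nondegenerate and, for every Kuelbs inner product and every $k$,*
$$
\Pr(\|X_0-\Pi_kX_0\|_\infty>1/24)\ge1/16.
$$
*The same bound holds with $\Pi_k$ replaced by any filter $\sum_{j\le k}\alpha_jf_j\otimes h_j$ with $|\alpha_j|\le1$.*

*(b) For the second, for every $n$ and every sample-spanned estimator $\widehat\rho_n$,*
$$
\Pr\{\|\widehat\rho_n(X_n)-\rho(X_n)\|_\infty>1/48\}\ge1/16,\qquad \mathcal R(\widehat\rho_n)\ge192^{-2}\quad\text{a.s.}
$$

*Proof.* (a) Choose $x_1,x_2,\ldots$ with $\|x_i\|_{(1/2)}\le1$ and dense span in $\mathcal C$. Let $\eta_i,\eta_i'$ be independent uniform signs, independent of $\zeta$. Give the innovations the law of
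$$
\varepsilon=\zeta+\sum_{i\ge1}8^{-i}\eta_ix_i+\sum_{i\ge1}2^{-i}\eta_i'\,Ux_i .
$$
This law is symmetric, nondegenerate and bounded in $\|\cdot\|_{(1/2)}$. The same holds for $X_0=\sum_{m\ge0}2^{-m}\varepsilon_{-m}$. The covariances of $X_0$ and $\varepsilon$ are proportional, so they give the same operators $f_j\otimes h_j$. We normalize $f_j$ and $h_j$ by (1) applied to $\varepsilon$.

Put
$$
a_{ij}=\mathrm E\{\eta_if_j(\varepsilon)\}=8^{-i}f_j(x_i),\qquad a'_{ij}=\mathrm E\{\eta_i'f_j(\varepsilon)\}=2^{-i}f_j(Ux_i).
$$
Bessel's inequality gives $\sum_ja_{ij}^2\le1$ and $\sum_j(a'_{ij})^2\le1$. Since $\zeta$ and the $Ux_i$ lie in $Y$, they are annihilated by $U$. Hence
$$
Uh_j=\mathrm E\{f_j(\varepsilon)U\varepsilon\}=\sum_i8^{-i}a_{ij}Ux_i.
$$
For $T=\sum_{j\le k}\alpha_jf_j\otimes h_j$, Eq. (4) now gives
$$
|\tau(T)|=\Big|\sum_i4^{-i}\sum_{j\le k}\alpha_ja_{ij}a_{ij}'\Big|\le\sum_i4^{-i}=\frac13.
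$$
Thus $\tau(I-T)\ge2/3$. As $X_0$ is the sum of a copy of $\zeta$ and an independent term, (5) proves (a).

(b) Let the innovations be independent copies of $\zeta$. All observations lie in $Y$, so $\widehat\rho_n$ has finite rank and range in $Y$. By (4), the operator $T=I-2\widehat\rho_n=2(\rho-\widehat\rho_n)$ satisfies $\tau(T)=1$. Given $X_0,\dots,X_{n-1}$, this operator is fixed and $X_n$ is a translate of a copy of $\zeta$. The first inequality follows from (5). The law $\mu$ is a mixture of such translates, so (5) also gives $\mathcal R(\widehat\rho_n)\ge48^{-2}/16$. $\square$

**Theorem 3.** *Under Assumption A1, the following statements are equivalent for $B=C[0,1]$.*

*(i) $\liminf_{h\to0}\omega(h)/\sqrt h=0$.*

*(ii) Every centered $X$ with $\mathrm E\|X\|_\omega^2<\infty$ admits a Kuelbs inner product for which $\|X-\Pi_kX\|_\infty\to0$ almost surely and in mean square.*

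*(iii) Every centered nondegenerate $X$ with $\|X\|_\omega$ bounded admits a Kuelbs inner product for which some subsequence of $\|X-\Pi_kX\|_\infty$ tends to zero in probability.*

*(iv) There is one data-driven truncation rule such that the estimator (2), computed in $L^2[0,1]$, satisfies $\mathcal R(\widetilde\rho_{k_n})\to0$ almost surely for every ARB(1) process satisfying Assumption A2.*

*(v) Every ARB(1) process satisfying Assumption A2 admits sample-spanned estimators with $\|\widehat\rho_n(X_n)-\rho(X_n)\|_\infty\to0$ in probability.*

*Proof.* If (i) fails, then $\omega(h)/\sqrt h$ is bounded away from zero on $(0,1]$. Both processes of Theorem 2 then satisfy Assumption A2, and (ii)–(v) all fail.

Assume (i). Taking $N=\lceil1/h\rceil$ shows that $N\omega(1/N)^2\to0$ along some sequence of integers. Let $N_n$ tend to infinity along this sequence, slowly enough that $N_n\le\ln n$ for large $n$. Lemma 5(b) gives (iv).

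For (v), let $\widehat\rho_n$ be this estimator computed from the first $m=\lfloor n/2\rfloor$ observations. By (6), its operator norm on $\mathcal C$ is at most $L^4m^{1/2}$. Resampling all innovations before time $m$ produces $X_n'$ with law $\mu$, independent of $\widehat\rho_n$, such that
$$
\|X_n-X_n'\|_\infty\le2L\|\rho^{\,n-m+1}\|.
$$
The right-hand side decreases geometrically. Hence $(\widehat\rho_n-\rho)(X_n-X_n')\to0$, while $(\widehat\rho_n-\rho)(X_n')\to0$ in probability by (iv).

It remains to prove (ii), which implies (iii). Let $f_j,h_j,\Pi_k$ be associated with the inner product of $L^2[0,1]$. We may assume that there are infinitely many of them. The $f_j$ separate the points of $B_X$, since the kernel of $C$ is orthogonal to $B_X$.

By Assumption A1 and Kolmogorov's criterion, the Gaussian process with the covariance of $X$ has continuous paths. By the Itô–Nisio theorem [11, 14], its expansion $\sum_j\gamma_jh_j$, with iid standard normal $\gamma_j$, converges in $\mathcal L^2_{\mathcal C}$. Using also Lemma 5(a), choose $k_1<k_2<\cdots$ such that
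$$
\|X-\Pi_{k_m}X\|_{\mathcal L^2_{\mathcal C}}+\Big\|\sum_{j>k_m}\gamma_jh_j\Big\|_{\mathcal L^2_{\mathcal C}}\le2^{-m}.
$$

On the block $k_m<j\le k_{m+1}$, of length $d$, apply Lemma 2 with the norm $\|a\|=\|\sum_ja_jh_j\|_\infty$ and with $a=(f_j(X))_j$. Note that $\mathrm E|a|^2=d$. By Fubini's theorem, some nonrandom orthogonal transformation of the $f_j$ in this block makes the maximal norm of the partial sums within the block at most $c2^{-m}$ in $L^2(\Omega)$.

Make this change in every block. By Lemma 1, the resulting operators $\Pi_k'$ are the principal projections of a Kuelbs inner product. Since $\Pi'_{k_m}=\Pi_{k_m}$, we obtain
$$
\mathrm E\sup_{k\ge k_m}\|X-\Pi_k'X\|_\infty^2\le c\,4^{-m}.
$$
This proves (ii). $\square$

**Corollary 1.** *Under Assumption A1, there is a kernel $\mathcal K$ on $[0,1]^2$, with modulus of continuity $O(\omega)$ in each variable, such that*
$$
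\int_0^1\mathcal K(s,r)\mathcal K(r,t)\,dr\equiv0,\qquad\int_0^1\mathcal K(t,t)\,dt=1,
$$
*if and only if $\liminf_{h\to0}\omega(h)/\sqrt h>0$. In particular, there is such a kernel that is $1/2$-Hölder.*

*Proof.* Given such a kernel, put $X=\eta\,\mathcal K(\cdot,\theta)$, with $\theta$ uniform and $\eta$ an independent uniform sign. Every $y\in B_X$ satisfies $\int y(t)\mathcal K(\cdot,t)\,dt=0$. As in (4), this gives $\int\{\Pi_k\mathcal K(\cdot,t)\}(t)\,dt=0$. Hence $1\le\mathrm E\|X-\Pi_kX\|_\infty$ for all $k$, and Lemma 5(a) proves necessity.

For sufficiency, it is enough to treat $\omega(h)=\sqrt h$. Put $u_{\kappa\lambda}=F_\kappa(U\psi_\lambda)$. By (10),
$$
u_{\kappa\lambda}=\tfrac18\mathbf 1\{\kappa,\lambda\in\Lambda_0\}-|I_\lambda|\,m_{\kappa\lambda}.
$$
These entries vanish when the levels differ by more than one, and they are $O(8^{-l})$ for $\lambda\in\Lambda_l$. The diagonal entries sum to one. The matrix has square zero, because $U^2=0$ and $U\psi_\lambda=\sum_\kappa u_{\kappa\lambda}\psi_\kappa$.

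Take a compactly supported orthonormal wavelet of class $C^1$ [3]. For a large fixed $J$, resolution $2l+J$ contains $|\Lambda_l|$ wavelets $\varphi_\lambda$ with disjoint supports in $[0,1]$. Define
$$
\mathcal K(s,t)=\sum_{\kappa,\lambda}u_{\kappa\lambda}\varphi_\kappa(s)\varphi_\lambda(t).
$$
The part with $\lambda\in\Lambda_l$ is $O(2^{-l})$ and has Lipschitz constant $O(2^l)$. As in (7), $\mathcal K$ is $1/2$-Hölder. The two identities follow from orthonormality. $\square$

## 6. Examples: Lebesgue norms, wavelet norms and compact operators

Put $\Delta_lx=\sum_{\lambda\in\Lambda_l}F_\lambda(x)\psi_\lambda$. Since $|F_\lambda(x)|\le2^{-l}\|x\|_{(1/2)}$ for $\lambda\in\Lambda_l$, the operator $\sum_l\Delta_l$ is continuous from the Hölder norm to the sup norm. It fixes every $K_t$, and therefore $\zeta=\sum_l\Delta_l\zeta$.

The examples use the following transfer argument. Suppose that a random element $\zeta'$ of $B$ is an almost sure limit of bounded linear images of $\zeta$. Suppose also that $R\zeta'=\zeta$ for a bounded operator $R:B\to\mathcal C$. Passing to the limit in (5) gives
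$$
\Pr(\|\zeta-T\zeta'\|_\infty\ge1/24)\ge1/8\quad\text{for every finite-rank }T:B\to Y. \tag{17}
$$
If $\Pi_k$ is any principal projection of $\zeta'$, then $R\Pi_k$ has range in $Y$. So no Karhunen–Loève expansion of $\zeta'$ has a subsequence converging to $\zeta'$ in probability.

**Lebesgue norms.** Let $B=L^r[0,1]$ with $2<r<\infty$, and let $a_l=(l+1)^24^{l/r}$. Take
$$
\zeta'=\sum_la_l\Delta_l\zeta,\qquad R=\sum_la_l^{-1}\Delta_l. \tag{18}
$$
The operator $R$ is bounded, because $|F_\lambda(x)|\le|I_\lambda|^{-1/r}\|x\|_r$. The function $\zeta'$ has bounded Hölder norm of every order below $1/2-1/r$. Conversely, interpolating between the $L^2$ and sup norm bounds in the proof of Lemma 5(a) gives an $L^r$ error of order $k^{1/2-1/r}\omega(1/k)$. Hence $1/2-1/r$ is the critical Hölder exponent in $L^r$.

**Wavelet norms.** The example in [19] uses the supremum of the wavelet coefficients as norm. Let $B$ be the closed span of the wavelets in that norm. If the coefficients of $X$ at resolution $j$ are uniformly $o(2^{-j/2})$, Theorem 1 supplies a convergent expansion.

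The exponent is sharp. For a fixed $J$, let $\zeta'$ have coefficients $(l+1)^2F_\lambda(\zeta)$, $\lambda\in\Lambda_l$, at distinct positions of resolution $2l+J$, and zeros elsewhere. Let $R$ send the corresponding wavelet to $(l+1)^{-2}\psi_\lambda$, and the other wavelets to zero. Then (17) applies, and the coefficients of $\zeta'$ are $O(j^22^{-j/2})$.

**Compact autocorrelation operators.** Take $a_l=(l+1)^2$ in (18), so that $R$ is compact on $\mathcal C$. Work in $C[0,2]$. Let the innovations be independent copies of $\zeta'$ on $[0,1]$, extended by zero. Let $\rho(x)$ vanish on $[0,1]$ and equal the translate of $R(x|_{[0,1]})$ on $[1,2]$. These functions are continuous, since every $\psi_\lambda$ vanishes at $0$ and $1$. The operator $\rho$ is compact, and $\rho^2=0$.

The right half of each observation is a translate of an element of $Y$. Let $\widehat\rho_n$ be sample-spanned. Given the past, the right half of $(\rho-\widehat\rho_n)(X_n)$ has the form $\zeta-T\zeta'+y$, with $T$ as in (17) and $y$ fixed. By symmetry, its norm is at least $1/24$ with probability at least $1/16$. Thus every sample-spanned predictor is inconsistent for a process with compact $\rho$ and with bounded Hölder norm of every order below $1/2$.

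## 7. Final comments

For consistent prediction in $C[0,1]$ over a class defined by a modulus of continuity, the choice of Kuelbs embedding does not move the threshold. When $\liminf\omega(h)/\sqrt h=0$, the ordinary $L^2$ inner product already works. Otherwise no inner product works for the whole class, even if it is chosen from the data. For such rough curves, a guarantee in the sup norm needs either further distributional assumptions or an estimator whose range leaves the span of the sample.

Three limits of the results should be noted. The process in Theorem 2(b) lives in a proper closed subspace of $C[0,1]$; for the nondegenerate process in Theorem 2(a), the conclusion concerns population projections and filters. The positive results concern prediction, and no convergence of $\widetilde\rho_{k_n}$ in operator norm is asserted. Finally, Section 6 determines the critical exponents for the Lebesgue and wavelet norms, but not the behaviour at those exponents.
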